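# Beyond the Logit: Optimal Trade-offs between Regret and Estimation in Random Utility Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns demand by offering assortments pays for accuracy with lost revenue. Under the multinomial logit (MNL) model with $N$ items, the best product of estimation error and the square root of regret is about $\sqrt N$, and larger assortments do not improve it. We determine this trade-off for additive random utility models with any known i.i.d. log-concave noise, including the probit and exponomial models. Up to constants, the smallest sup-norm error at regret $B$ is $\Gamma^{-1}\sqrt{N\log N/B}$, where $\Gamma\in[1,\sqrt N]$ is an explicit function of $N$, the capacity $K$ and the hazard rate of the noise. Both extremes occur. For the exponomial model with $K\ge\sqrt N$, all $N$ utilities can be learned to accuracy $\varepsilon$ from $\widetilde O(N+\varepsilon^{-2})$ choices, whereas the MNL model needs $\Theta(N\varepsilon^{-2}\log N)$. We also locate the low-regret end of the frontier. At long horizons, every such model other than the MNL has minimax regret $\widetilde\Theta(\sqrt{NT})$ at every capacity. Finally, the trade-off for estimating the revenues of all assortments is $\widetilde\Theta(\sqrt N)$ for every noise law.

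## 1 Introduction

In online assortment optimization, a seller repeatedly displays at most $K$ of $N$ items and observes which one is bought. The seller wants low regret during the experiment and an accurate demand model afterwards. Simchi-Levi & Wang (2025) formulated this conflict for multi-armed bandits in terms of Pareto optimality. Anonymous (n.d.), the starting point of this paper, showed that in MNL bandits the optimal product of estimation error and the square root of regret is $\widetilde\Theta(\sqrt N)$.

Their lower bound rests on dilution. An assortment of size $k$ carries information of order $1/k$ about each member, so every choice carries bounded total information. The MNL model is the random utility model with Gumbel noise, and dilution depends on that choice of noise. With lighter tails, the best few of many similar items are nearly tied, and the identity of the winner is very sensitive to their mean utilities. To exploit this, a seller must find similar items, place the resulting groups on a common scale, and control regret without the algebra of the logit. Two questions follow.

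> *(i) How does the regret–estimation frontier depend on the choice model, and is the factor $\sqrt N$ unavoidable?*
> *(ii) How small can the regret be outside the logit model?*

We answer both for log-concave noise.

### 1.1 Our Contributions

**The frontier for log-concave noise.** Let $h(k)$ be the normalized hazard rate of the noise at its upper $1/(k+1)$ quantile. Let $k_N$ solve $k_Nh(k_N)=N$, and put
$$\Gamma=h(\min\{K,k_N\}).$$
The optimal error at regret $B$ is $\Theta(\Gamma^{-1}\sqrt{N\log N/B})$ (Theorem 4.3). This holds at every capacity, once $B$ exceeds $CN\log^3N$ and three times the minimax regret.

A group of $k$ items amplifies utility differences by $h(k)$, provided its members lie within $1/h(k)$ of each other. An evenly spread catalog has only about $N/h(k)$ items in such a window. The gain therefore stops at $k_N$.

**The low-regret end.** We give a policy with regret $\widetilde O(\sqrt{NT}+N^2K^3)$ for every such noise law (Theorem 4.2). For every non-Gumbel law, we prove an $\Omega(\sqrt{NT})$ lower bound at all capacities (Theorem 3.2). Uncapacitated MNL bandits have regret $\widetilde O(\sqrt T)$, independent of $N$ (Chen et al., 2021). Within our class, this property therefore characterizes the logit.

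**Extensions to preferences and revenues.** Pairwise preference probabilities have the same frontier as utilities. Uniform revenue estimation does not benefit from amplification.

Table 1: optimal value of worst-case error $\times\sqrt{\text{worst-case regret}}$.

| Reference | Noise | Estimation object | Trade-off |
|---|---|---|---|
| Anonymous (n.d.)† | Gumbel | Attractions | $\widetilde\Theta(\sqrt N)$ for $K\le N/8$ |
| Anonymous (n.d.)† | Gumbel | Revenues | $\Omega(1)$ and $\widetilde O(K\sqrt N)$ |
| Theorems 4.3, 5.1 | Log-concave | Utilities, preferences | $\Theta(\sqrt{N\log N}/\Gamma)$ |
| | Gumbel, logistic, Laplace | | $\Gamma\asymp1$ |
| | Gaussian (probit) | | $\Gamma\asymp\sqrt{\log 2K}$ |
| | Negative Weibull, shape $\beta\ge1$ | | $\Gamma\asymp\min\{K^{1/\beta},N^{1/(\beta+1)}\}$ |
| | Negative exponential (exponomial), uniform | | $\Gamma\asymp\min\{K,\sqrt N\}$ |
| Theorem 5.2 | Log-concave | Revenues | $\widetilde\Theta(\sqrt N)$ |

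† That paper allows attractions near zero. Our utilities are bounded on both sides.

### 1.2 Related Works

**Estimation in random utility models.** The closest earlier work on estimation is Vojnović & Yun (2016). For maximum likelihood on a given collection of comparison sets, they found that the effect of the set size $k$ depends on the noise, and that it can reduce mean squared error by a factor $k^2$. The amplification effect is thus their observation. We determine how much of it survives for adaptive designs, in the worst case over a fixed utility range and under a regret budget. Saha & Gopalan (2020) identify a near-best item in random utility models with $\widetilde O(N/\varepsilon^2)$ choices. Chierichetti et al. (2026) show that learning all choice distributions of an MNL model takes $\Theta(N\varepsilon^{-2}\log N)$ adaptive queries.

**Assortment bandits.** For the MNL model, Agrawal et al. (2019) obtain regret $\widetilde O(\sqrt{NT})$, and Chen & Wang (2018) match it for $K\le N/4$. The epoch estimator behind this upper bound relies on independence of irrelevant alternatives. We instead use phased elimination with optimal designs (Kiefer & Wolfowitz, 1960; Lattimore & Szepesvári, 2020). Lee & Oh (2026) study such designs for the MNL model.

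**Estimation–regret trade-offs.** Zuo & Qin (2025) treat regular parametric choice models and characterize the local asymptotic variance at a fixed instance and budget. Our bounds are minimax and non-asymptotic, with explicit dependence on $N$ and $K$. We take two devices from Anonymous (n.d.): zero-revenue items make exploration costly in the lower bound, and the algorithm estimates before it minimizes regret.

### 1.3 Notations

Write $[N]=\{1,\dots,N\}$ and $S_+=S\cup\{0\}$, and let $\mathbf e_i$ be the $i$th unit vector. Positive constants $c,C$ depend only on the noise law and may change between lines. The symbols $O,\Omega,\Theta,\asymp$ hide only such constants. A tilde also hides logarithms.

## 2 Preliminaries

**Random utility models.** Let $N\ge2$ and $1\le K\le N$. The unknown mean utilities are $\theta\in\mathcal D=[-1,1]^N$, and the no-purchase option has $\theta_0=0$. In round $t$ the seller offers $S_t\in\mathcal S=\{S\subseteq[N]:|S|\le K\}$. The seller observes only
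$$J_t=\operatorname*{argmax}_{i\in (S_t)_+}U_i,\qquad U_i=\theta_i+\xi_i.$$
The $\xi_i$ are drawn independently in each round from a known density $f$, with distribution function $F$ and $\bar F=1-F$. Let $p(S,\theta)$ be the vector of choice probabilities. Gumbel noise gives the MNL model, and negative exponential noise gives the exponomial model (Alptekinoğlu & Semple, 2016).

**Assumption 2.1.** *The density $f$ is log-concave, and its support has length greater than $2$.*

We assume this throughout. The length condition says that each alternative can beat each other one. For unbounded support, rescaling covers any bounded utility range.

Translating the noise does not change choices. We may therefore suppose that $[-1-2\eta_0,1+2\eta_0]$ lies in the interior of the support for some $\eta_0>0$. A log-concave density is bounded, and marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, the hazard rate $f/\bar F$ is nondecreasing and $\rho=f/F$ is nonincreasing.

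**Amplification.** For real $k\ge1$, define
$$\bar F(x_k)=\frac1{k+1},\qquad H(k)=\frac{f(x_k)}{\bar F(x_k)}=k\rho(x_k),\qquad h(k)=\frac{H(k)}{H(1)}.$$
Then $h$ is continuous and nondecreasing, $h(1)=1$, and $h(k)/k$ is nonincreasing. So $k_N$ and $\Gamma$ are well defined, and $1\le\Gamma^2\le k_Nh(k_N)=N$.

**Pareto optimality.** Revenues $r\in[0,1]^N$ are known, and $R(S,\theta)=\sum_{i\in S}r_ip_i(S,\theta)$. For a policy $\pi$ and an estimator $\widehat\theta$, set
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal S}R(S,\theta)-R(S_t,\theta)\Big),\qquad e_T=\mathbb E\|\widehat\theta-\theta\|_\infty .$$
The minimax regret and the Pareto frontier are
$$\mathfrak R_T=\inf_\pi\sup_{\theta,r}\mathrm{Reg}_T,\qquad e^\star(B)=\inf_{(\pi,\widehat\theta)}\Big\{\sup_{\theta,r}e_T:\ \sup_{\theta,r}\mathrm{Reg}_T\le B\Big\}.$$

## 3 Fundamental Limits of the Trade-off

**The trade-off lower bound.**

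**Theorem 3.1.** *For all $N,K,T$ and $B>0$,*
$$e^\star(B)\ge\frac c\Gamma\min\Big\{1,\sqrt{\frac{N\log N}B}\Big\}.$$

Taking $B=T$ gives a bound for pure estimation. The hard instances have evenly spaced utilities. On them, every assortment carries total information $O(\Gamma^2)$. The proof is in Appendix B.2.

**The lower bound on regret.**

**Theorem 3.2.** *Suppose the noise is not Gumbel, for any location and scale. If $N\ge C$ and $T\ge Nh(K)^4$, then $\mathfrak R_T\ge c\sqrt{NT}$. The constants are uniform over $1\le K\le N$.*

Outside the logit model, an optimal assortment can contain some, but only boundedly many, copies of an item. The seller must then search the catalog for the best copy, even when capacity is unlimited. The proof is in Appendix B.3.

## 4 An Optimal Algorithm on the Pareto Frontier

### 4.1 An Algorithm for Pure Estimation

Algorithm 1 uses a pilot estimate to form groups of similar items. Each group reveals utility differences relative to one of its members, the anchor. Estimating every anchor separately would lose the gain, so the anchors are grouped recursively. The constants $h_0,c_0,C_1$ below are fixed in Appendix C.1.

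**Algorithm 1** Function `refine`$(\widetilde\theta,\kappa,n)$

1. Set $\gamma=h(\kappa)$, $h_\kappa(b)=h(\min\{b,\kappa\})$ and $A_0=[N]$.
2. For $\ell=0,1,\dots$, while $A_\ell\ne\varnothing$, form the level-$\ell$ groups and the set $A_{\ell+1}$:
   - Sort $A_\ell$ by $\widetilde\theta$ and cut it greedily into consecutive blocks. Add items to a block as long as its resulting size $b$ and pilot range $d$ satisfy $d\le1/h_\kappa(b)$.
   - If a block has $h_\kappa(b)<h_0$, make each of its items a singleton group.
   - Otherwise, call its first item the anchor and put the anchor in $A_{\ell+1}$. Cover the block by at most $3b/k$ of its subsets, each of size $k=\min\{b,\kappa\}$ and containing the anchor. These subsets are its groups.
3. Offer each level-$\ell$ group $S$ for $\lceil\tau_\ell|S|/h(|S|)^2\rceil$ rounds, where $\tau_\ell=c_0(3/4)^\ell n\gamma^2/N$. Record the choice frequencies $\widehat p^{\,\ell}(S)$.
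4. Return a minimizer over $\{\vartheta\in\mathcal D:\|\vartheta-\widetilde\theta\|_\infty\le1/\gamma\}$ of
$$Q(\vartheta)=\sum_\ell1.1^\ell\max_{S\text{ of level }\ell,\ i\in S}\frac{|S|}{h(|S|)}\big|p_i(S,\vartheta)-\widehat p^{\,\ell}_i(S)\big|.$$

A better pilot permits larger groups, which in turn produce a better pilot.

**Algorithm 2** Function `estimate`$(n)$

1. Set $s=\lfloor\log_2\min\{K,k_N\}\rfloor$, $n_0=\lceil C_1N\log N\rceil$ and $\widetilde\theta=0$.
2. For $j=0,\dots,s-1$, replace $\widetilde\theta$ by the coordinatewise median of $q=\lfloor n/(2sn_0)\rfloor$ independent runs of `refine`$(\widetilde\theta,2^j,n_0)$.
3. Return `refine`$(\widetilde\theta,2^s,\lfloor n/2\rfloor)$.

**Theorem 4.1.** *If $n\ge CN\log^3N$, Algorithm 2 uses at most $n$ rounds, and for every $\theta\in\mathcal D$,*
$$\mathbb E\|\widehat\theta-\theta\|_\infty\le\frac C\Gamma\sqrt{\frac{N\log N}n}.$$

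**Remark 4.1 (Exponomial demand).** If $K\ge\sqrt N$, accuracy $\varepsilon$ takes $O(N\log^3N+\varepsilon^{-2}\log N)$ choices. For small $\varepsilon$, this is within a factor $\log N$ of the cost of estimating one item by offering it alone.

### 4.2 An Algorithm for Regret Minimization

Put $\lambda=\log^2(2K)$ and $\iota=2\log(3NT)$.

**Theorem 4.2.** *On every instance, Algorithm 3 in Appendix C.4 satisfies*
$$\mathrm{Reg}_T\le C\lambda\sqrt{NT\iota}+CN^2K^3\lambda^2\iota .$$

A union bound over assortments would put an extra factor of about $\sqrt K$ in the leading term. We avoid it through an $\ell_1$ inequality for the matrix of substitution effects (Lemma C.2), which reduces the union bound to pairs of items.

### 4.3 Navigating the Pareto Frontier

**Theorem 4.3.** *If $\max\{3\mathfrak R_T,\,CN\log^3N\}\le B\le T$, then*
$$e^\star(B)\asymp\frac1\Gamma\sqrt{\frac{N\log N}B}.$$

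*Proof.* Run `estimate`$(\lfloor B/2\rfloor)$, which incurs regret at most $B/2$. For the remaining rounds, follow a policy with worst-case regret at most $B/2$. Theorems 4.1 and 3.1 give the two bounds. ∎

Suppose the noise is not Gumbel, $N\ge C$ and $T\ge N^3K^6$. Theorems 3.2 and 4.2 then give $\mathfrak R_T=\widetilde\Theta(\sqrt{NT})$. Budgets below $c\sqrt{NT}$ are infeasible, and Theorem 4.3 applies to all budgets from $\widetilde O(\sqrt{NT})$ to $T$.

## 5 Extensions

The proofs for this section are in Appendix D.

**Trade-offs with preference estimation.** The gain $\Gamma$ also applies to observable probabilities.

**Theorem 5.1.** *Theorems 3.1 and 4.3 remain true when the target is the array $(\mathbb P(U_i>U_j))_{0\le i<j\le N}$, with error measured in sup norm.*

**Trade-offs with revenue estimation.** Let $e_R^\star(B)$ be the frontier for the error $\mathbb E\max_{S\in\mathcal S}|\widehat R(S)-R(S,\theta)|$.

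**Theorem 5.2.** *If $3\le N\le B$, then $e_R^\star(B)\ge c\sqrt{N/B}$. If $\max\{3\mathfrak R_T,CN^2K^3\lambda^2\iota\}\le B\le T$, then $e_R^\star(B)\le C\lambda\sqrt{N\iota/B}$.*

Here amplification cancels. An assortment whose choices are very sensitive to utilities can have an equally sensitive revenue.

## 6 Conclusions

The upper tail of the noise determines the regret cost of learning preferences, and the polynomial dependence on $N$ can disappear entirely. The logit model is among the hardest log-concave models to estimate. It is also the only one whose uncapacitated regret is independent of $N$.

Our results assume a known noise law and bounded utilities. They are statistical, and we do not claim polynomial running time. We also do not know whether the additive term in Theorem 4.2 can be removed.

## References

Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.

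Alptekinoğlu, A. and Semple, J. The exponomial choice model: A new alternative for assortment and price optimization. *Operations Research*, 2016.

Anonymous. Optimal trade-offs between regret and estimation in capacitated multinomial logit bandits. Manuscript under review, n.d.

Chen, X. and Wang, Y. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.

Chen, X., Wang, Y., and Zhou, Y. Optimal policy for dynamic assortment planning under multinomial logit models. *Mathematics of Operations Research*, 2021.

Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

Kelner, J. and Maymounkov, P. Electric routing and concurrent flow cutting. *Theoretical Computer Science*, 2011.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

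Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Lee, J. and Oh, M. Optimal design for multinomial logit model with applications to best assortment identification. arXiv:2605.25592, 2026.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

Saha, A. and Gopalan, A. Best-item learning in random utility models with subset choices. arXiv:2002.07994, 2020.

Simchi-Levi, D. and Wang, C. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *Management Science*, 2025.

Vojnović, M. and Yun, S.-Y. Parameter estimation for Thurstone choice models. arXiv:1705.00136. Preliminary version in *ICML*, 2016.

Yellott, J. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 1977.

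Zuo, J. and Qin, H. The revenue cost of inference in online assortment optimization. arXiv:2501.19277, 2025, revised version.

## A Substitution Weights

For distinct $i,j\in S_+$, define
$$w_{ij}(S,\theta)=\int f(x-\theta_i)f(x-\theta_j)\prod_{l\in S_+\setminus\{i,j\}}F(x-\theta_l)\,dx .$$
Let $L=L(S,\theta)$ be the associated Laplacian, so that $(L\Delta)_i=\sum_{j}w_{ij}(\Delta_i-\Delta_j)$ for $i\in S_+$. Perturbations always have $\Delta_0=0$.

**Lemma A.1.**

*(a) $p(S,\theta+\Delta)-p(S,\theta)=\int_0^1L(S,\theta+u\Delta)\Delta\,du$, and $\sum_jw_{ij}\le\|f\|_\infty$.*

*(b) On $\mathcal D$, $w_{ij}\ge e^{-C|S|}$, and $\log w_{ij}$ is $C|S|$-Lipschitz in sup norm.*

*(c) If $\theta_j\ge\theta_l$ and $i\notin\{j,l\}$, then $w_{ij}\ge w_{il}$.*

*Proof.* (a) We have $p_i=\int f(z)\prod_{l\ne i}F(z+\theta_i-\theta_l)\,dz$. Since $F$ is Lipschitz, we can differentiate along the segment and apply Fubini's theorem. Also, $\sum_jw_{ij}=\mathbb Ef(\max_{j\ne i}U_j-\theta_i)$.

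(b) By Prékopa's theorem, $\log w_{ij}$ is concave in $\theta$. On the box of radius $1+\eta_0$, integration over $|x|\le\eta_0$ gives $w_{ij}\ge e^{-C|S|}$. So $\log w_{ij}$ has oscillation at most $C|S|$ on that box. Concavity makes it $C|S|/\eta_0$-Lipschitz on $\mathcal D$.

(c) Monotonicity of $\rho$ gives $f(x-\theta_j)F(x-\theta_l)\ge f(x-\theta_l)F(x-\theta_j)$. ∎

**Lemma A.2.** *Let $\theta\in\mathcal D$ and $|S|=k\ge2$. Suppose the utilities in $S$ differ by at most $3/h(k)$. Then, for distinct $i,j\in S$,*
$$w_{ij}\ge c\,h(k)/k^2,\qquad w_{i0}\le C/k,\qquad p_i\le C/k .$$

*Proof.* Let $a=\min_{S}\theta_l$ and $d=\max_S\theta_l-a\le2$. Take $m=Ck$, with $C\ge1$ large enough that $x_m\ge1$. Then $dH(m)\le C$. The hazard rate is at most $H(m)$ to the left of $x_m$, so
$$\bar F(z-d)\le C\max\{\bar F(z),1/(m+1)\}\quad\text{for all }z.\tag{1}$$

Let $M$ be the maximum of $k-1$ noise variables, so that $\mathbb E\bar F(M)=1/k$. By (1), item $i$ beats the rest of $S$ with probability at most $\mathbb E\bar F(M-d)\le C/k$. This probability bounds both $p_i$ and $w_{i0}/\|f\|_\infty$.

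Now take $x=a+z$ with $z\in[x_m,x_{2m}]$. We have $F(x)\ge F(0)$. By (1), $F(x-\theta_l)\ge\max\{F(-1),1-C/k\}$ for $l\in S$. Hence $\prod_{l\in S_+}F(x-\theta_l)\ge c$. Moreover $\rho(x-\theta_i)\ge\rho(z)\ge f(z)$, and likewise for $j$. Therefore
$$w_{ij}\ge c\int_{x_m}^{x_{2m}}f^2\ge cH(m)\int_{x_m}^{x_{2m}}\bar Ff\ge c\,h(k)/k^2.\qquad∎$$

## B Proofs for Section 3: Fundamental Limits

### B.1 The Information in One Choice

**Lemma B.1.** *Suppose $\theta_0,\dots,\theta_N$ lie in an interval of length $1/2$. Let $S\neq\varnothing$ and $\gamma=h(|S|)$. For $0<\varepsilon\le c/\gamma$ and any signs $s_i$,*
$$\sum_{i=1}^N\mathrm{KL}\big(p(S,\theta)\,\|\,p(S,\theta+s_i\varepsilon\mathbf e_i)\big)\le C\gamma^2\varepsilon^2 .$$
*If every interval of length $1/N$ contains $\theta_l$ for at most ten indices $l$, the same holds with $\gamma=h(k_N)$.*

*Proof.* **Step 1: the largest utility.** Put $\psi=-\log F$ and $\Psi(x)=\sum_{l\in S_+}\psi(x-\theta_l)$. The variable $M=\max_{l\in S_+}U_l$ has continuous distribution function $e^{-\Psi}$, so $\Psi(M)$ is standard exponential. We claim that
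$$-\Psi'(x)=\sum_{l\in S_+}\rho(x-\theta_l)\le C\gamma(1+\Psi(x))\quad\text{for a.e. }x\ge\max_l\theta_l-1.\tag{2}$$

Fix $k\ge1$. For $-1\le y\le x_k$, we have $\rho(y)\le H(k)\bar F(y)/F(-1)\le CH(k)\psi(y)$. Terms with such arguments contribute at most $CH(k)\Psi(x)$.

Each remaining term is at most $\rho(x_k)=H(k)/k$. Taking $k=|S|$ proves (2) in the first case. Under the spacing condition, the remaining terms sum to at most
$$10\sum_{a\ge0}\rho(x_k+a/N)\le10\big(\rho(x_k)+N\psi(x_k)\big)\le10\big(H(k)+N/k\big).$$
Taking $k=k_N$ proves (2) in the second case.

**Step 2: a richer observation.** Reveal the winner $j$ together with $\max\{\xi_j,0\}$. This can only increase the divergences. The observation $(j,z)$ with $z>0$ has density
$$f(z)\prod_{l\ne j}F(z+\theta_j-\theta_l).$$
The atom $(j,0)$ has mass $a_j$, the integral of this expression over $z\le0$.

For small $\varepsilon$, the original and perturbed laws are mutually absolutely continuous. Let $Z_i$ be the log-likelihood ratio of the $i$th perturbed law to the original law. It vanishes for $i\notin S$. The $i$th divergence equals $\mathbb E[e^{Z_i}-1-Z_i]$, which is at most $\mathbb E[Z_i^2e^{|Z_i|}]$.

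On $\{z>0\}$ we have $M=z+\theta_j\ge\max_l\theta_l-1/2$. Put $d_l=\psi(M-\theta_l-\varepsilon)-\psi(M-\theta_l)$. Since $\psi$ is convex and nonincreasing, $|Z_i|\le d_i$ for $i\ne j$, and $|Z_j|\le\sum_ld_l$ if $j\ne0$. By (2) and Grönwall's inequality,
$$Y:=\sum_i|Z_i|\le2\big(\Psi(M-\varepsilon)-\Psi(M)\big)\le C\gamma\varepsilon(1+\Psi(M)).$$
When $C\gamma\varepsilon\le1/2$, this part contributes at most $\mathbb E[Y^2e^Y;z>0]\le C\gamma^2\varepsilon^2$.

For the atoms, $a_j\le F(1/2)^{|S|}$ and $F(1/2)<1$. As a function of $\theta_i$, the mass $a_j$ is log-concave. Under shifts of size at most $1/4$ it stays in $[e^{-C|S|},1]$, as integration over $z\in[-1/4,0]$ shows. Hence $|Z_i|\le C|S|\varepsilon$ at the atoms. Their total contribution is at most
$$C|S|^4\varepsilon^2e^{C|S|\varepsilon}F(1/2)^{|S|}\le C\varepsilon^2$$
when $\varepsilon$ is below a small constant. ∎

### B.2 Proof of Theorem 3.1

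Let $\varepsilon=c_1\Gamma^{-1}\min\{1,\sqrt{N\log N/B}\}$ with $c_1\le1/4$ small. Take $r=\mathbf e_1$. For $\sigma\in\{0,1\}^N$ with $\sigma_1=0$, set
$$\theta_i^\sigma=\frac i{4N}+\varepsilon\sigma_i .$$
These instances satisfy both conditions of Lemma B.1.

An assortment containing some $j\ge2$ loses at least $\mathbb P(U_j>U_1>U_0)\ge c$ against $\{1\}$. A policy with regret at most $B$ thus offers such assortments at most $CB$ times in expectation. The other assortments reveal nothing about $\sigma$.

Let $\mathbb P_\sigma$ be the law of the history, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. The chain rule and Lemma B.1, applied with the smaller choice of $\gamma$, give
$$\sum_{i=2}^N\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le C\Gamma^2\varepsilon^2B\le Cc_1^2N\log N.\tag{3}$$

Suppose $e_T\le\varepsilon/16$ on all these instances. By Markov's inequality, rounding $\widehat\theta$ gives a decoder with $\mathbb P_\sigma(\widehat\sigma=\sigma)\ge7/8$. Data processing yields
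$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\ge\tfrac78\log\frac1{\mathbb P_{\sigma^i}(\widehat\sigma=\sigma)}-\log2 .$$
Different wrong outputs are disjoint events. So the average of $\mathbb P_{\sigma^i}(\widehat\sigma=\sigma)$ over $(\sigma,i)$ is at most $1/(8(N-1))$. By Jensen's inequality, the average divergence is at least
$$\tfrac78\log(8(N-1))-\log2\ge\tfrac78\log N.$$
This contradicts (3) for small $c_1$. ∎

### B.3 Proof of Theorem 3.2

**Step 1: irrelevant alternatives matter.** This step is a variant of the characterization in Yellott (1977). For $t\in(0,1/2]$, consider two distinguished alternatives with means $0$ and $-t$. They compete with $m$ further alternatives of mean $0$, called copies. Their winning probabilities are
$$a_m=\int f(x)F(x+t)F(x)^m\,dx,\qquad b_m=\int f(x+t)F(x)^{m+1}\,dx .$$

Suppose that $b_m/a_m=\varrho_t>0$ for all $m\ge0$. The function $f(x+t)F(x)-\varrho_tf(x)F(x+t)$ vanishes outside the support of $f$ and is orthogonal to every polynomial in $F$. Since $F$ maps the interior of the support homeomorphically onto $(0,1)$, this function is zero almost everywhere.

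Thus $\rho(x+t)=\varrho_t\rho(x)$ almost everywhere on the support, which must then be unbounded above. If this holds for every $t\in(0,1/2]$, the continuous function $\log\rho$ has vanishing small second differences and is affine. Then $-\log F(x)=\int_x^\infty\rho=Ae^{-\beta x}$, so the noise is Gumbel.

Hence $b_{m_0}/a_{m_0}\ne b_0/a_0$ for some $t$ and $m_0$. Let item 1 be the distinguished alternative whose relative share increases, and let the other be the no-purchase option. Translate all means so that $\theta_0=0$. Items $2,\dots,N$ are the copies.

Let $q_1(m)$ and $q_0(m)$ be the choice probabilities of $1$ and $0$ when item 1 is offered with $m$ copies. Both are at most $1/(m+1)$, and their sum strictly decreases in $m$.

**Step 2: the base instance.** Give item 1 revenue $1$ and each copy revenue $u$. Assortments without item 1 earn at most $u$. Item 1 with $m$ copies earns
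$$R_m(u)=u+(1-u)q_1(m)-uq_0(m)\le u+\tfrac1{m+1}.$$
At $u=q_1(0)$ we have $R_{m_0}>R_0=u$. For nearby $u$, only a fixed finite set of values $m\ge1$ can therefore be optimal, and all other assortments lose at least a constant.

The affine functions $R_m$ have distinct slopes. The derivative of revenue in the mean of an offered copy $i$ is $uw_{i0}-(1-u)w_{i1}$, which vanishes at only one $u$ for each $m$. So we can fix $u$ such that the maximizer $m$ is unique and this derivative is nonzero. All these choices depend only on $f$.

If $K>m$, there is thus a constant $g>0$ with two properties:

- Every feasible assortment with more than $m+1$ items loses at least $g$.
- Every $i\ge2$ belongs to an optimal assortment of size at most $m+1$ whose revenue has derivative in $\theta_i$ of absolute value at least $g$.

If $K\le m$, take instead $\theta=0$ and all revenues equal to $1$. The first property is then vacuous. The second follows from $w_{i0}\ge e^{-Cm}$, after reducing $g$.

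**Step 3: change of measure.** Suppose a policy has worst-case regret $B\le c_2\sqrt{NT}$. The condition on $T$ gives $h(K)^2B\le c_2T$. Set $\varepsilon=c_1\sqrt{N/T}\le c_1/h(K)$.

Let $\mathbb P$ be the law under the base instance. Let $\mathbb P_i$ be the law after $\theta_i$ moves by $\varepsilon$ in the profitable direction. Let $n_i$ count the rounds in which $i$ is offered. Under $\mathbb P$, assortments with more than $m+1$ items appear at most $B/g$ times in expectation. By Lemma B.1,
$$\sum_{i\ge2}\Big(\mathrm{KL}(\mathbb P\|\mathbb P_i)+\frac{\mathbb En_i}T\Big)\le Cc_1^2N+m+1+\frac{c_2N}g .$$

For small $c_1,c_2$ and large $N$, some summand is at most $1/8$. Pinsker's inequality then gives $\mathbb E_in_i\le3T/8$.

Under $\mathbb P_i$, the optimal revenue has risen by at least $g\varepsilon/2$, by continuity of the weights. The revenues of assortments without $i$ are unchanged. The regret under $\mathbb P_i$ is therefore at least $5gc_1\sqrt{NT}/16$. This is a contradiction if $c_2<gc_1/4$. ∎

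## C Proofs for Section 4: Optimal Algorithm

### C.1 Proof of Theorem 4.1

**Lemma C.1.** *Let $\widetilde\theta\in\mathcal D$, let $1\le\kappa\le\min\{K,k_N\}$ be an integer, and let $n\ge CN\log N$. Algorithm 1 uses at most $n$ rounds. If $\|\widetilde\theta-\theta\|_\infty\le1/\gamma$, its expected error is at most $C\gamma^{-1}\sqrt{N\log N/n}$.*

*Proof.* **Part (i): Stability.** Assume the pilot condition, and put $\Delta=\widehat\theta-\theta$. Define
$$Y_\ell=\max_{S\text{ of level }\ell,\ i\in S}\frac{|S|}{h(|S|)}\big|p_i(S,\widehat\theta)-p_i(S,\theta)\big|.$$
For a singleton group $\{i\}$, Lemma A.1 gives $|\Delta_i|\le CY_\ell$.

Consider a group of size $k\ge2$ with anchor $a$. On the segment from $\theta$ to $\widehat\theta$, its utilities differ by at most $1/h(k)+2/\gamma\le3/h(k)$. So Lemma A.2 applies along the segment.

Let $i^+$ and $i^-$ maximize and minimize $\Delta$ on $S$. Subtracting their equations in Lemma A.1(a) gives
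$$\frac{2h(k)}kY_\ell\ge\frac{c\,h(k)}k(\Delta_{i^+}-\Delta_{i^-})-\frac Ck\max_S|\Delta_i| .$$
Consequently, for a constant $C'$ that does not depend on $h_0$,
$$\max_S|\Delta_i|\le|\Delta_a|+C'Y_\ell+\frac{C'}{h(k)}\max_S|\Delta_i|.$$

Choose $h_0=\max\{25,11C'\}$. Every non-singleton group has $h(k)\ge h_0$, so
$$\max_{A_\ell}|\Delta_i|\le1.1\max_{A_{\ell+1}}|\Delta_i|+CY_\ell ,$$
where an empty maximum is zero. Iterating and using $Q(\widehat\theta)\le Q(\theta)$, we obtain
$$\|\Delta\|_\infty\le C\sum_\ell1.1^\ell Y_\ell\le2CQ(\theta).\tag{4}$$

**Part (ii): Counting.** Write $N_\ell=|A_\ell|$. Consider a block of size $b$ that is not the last of its level. The pilot distance from its first item to the first item of the next block exceeds $1/h_\kappa(b+1)\ge1/(2h_\kappa(b))$. These distances sum to at most $2$. Hence, at each level,
$$\sum_{\text{blocks}}\frac1{h_\kappa(b)}\le5,\qquad\sum_{\text{blocks}}\frac b{h_\kappa(b)^2}\le\frac N{\gamma^2}+\frac{5\kappa}\gamma\le\frac{6N}{\gamma^2}.\tag{5}$$
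The second bound uses $b/h(b)\le\kappa/\gamma$ for $b\le\kappa$, and $\kappa\gamma\le N$.

An anchored block has at least 25 items, so $N_{\ell+1}\le N_\ell/25$. There are at most $2N$ groups in total. The number of rounds is thus at most
$$2N+\sum_\ell6h_0^2\tau_\ell N/\gamma^2\le2N+24h_0^2c_0n.$$
This is at most $n$ for $c_0=1/(48h_0^2)$.

Since $h_\kappa(b)\le b$, (5) and Cauchy–Schwarz show that level $\ell$ has at most $\sqrt{5N_\ell}$ blocks. Thus $\log(N_\ell/5)\le2^{-\ell}\log N$. Every level before the last has $N_\ell\ge25$, and $N_\ell$ decreases. It follows that at every level
$$\log(2N_\ell)\le6\cdot2^{-\ell}\log N.\tag{6}$$

**Part (iii): Concentration.** Level $\ell$ of $Q(\theta)$ involves at most $3N_\ell$ scaled deviations. By Lemma A.2, each has variance at most $C/\tau_\ell$. Each is a sum of independent centered terms bounded by $\gamma/\tau_\ell$. Bernstein's inequality and a union bound show that their expected maximum is at most
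$$C\sqrt{\frac{\log(2N_\ell)}{\tau_\ell}}+\frac{C\gamma\log(2N_\ell)}{\tau_\ell}\le\frac C\gamma\Big(\frac23\Big)^{\ell/2}\sqrt{\frac{N\log N}n}.$$
Here we used (6) and $n\ge N\log N$. Since $1.1\sqrt{2/3}<1$, summing over $\ell$ and applying (4) proves the lemma. ∎

We now prove the theorem. Initially $\|\widetilde\theta-\theta\|_\infty\le1=1/h(1)$. Suppose the pilot at stage $j$ has error at most $1/h(2^j)$. For large $C_1$, Lemma C.1 and Markov's inequality show that each run has error at most
$$\frac1{2h(2^j)}\le\frac1{h(2^{j+1})}$$
with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy except with probability $e^{-q/8}$.

Since $h(2^s)\ge\Gamma/2$, the final expected error is at most
$$\frac C\Gamma\sqrt{\frac{N\log N}n}+2se^{-q/8}.$$
The last term is absent if $s=0$. Otherwise $q\ge cn/(N\log^2N)$, so it is at most $n^{-1/2}$ when $n\ge CN\log^3N$. It is then absorbed by the first term because $\Gamma\le\sqrt N$. ∎

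### C.2 An $\ell_1$ Inequality for Substitution

The next lemma bounds the total substitution between pairs by the net change in market shares. Bounds of this form are known for electrical flows on expanders (Kelner & Maymounkov, 2011). Our proof uses monotonicity of the weights instead of expansion.

**Lemma C.2.** *For every $S\in\mathcal S$, $\theta\in\mathcal D$ and $\Delta$,*
$$\sum_{i,j\in S_+}w_{ij}|\Delta_i-\Delta_j|\le C\lambda\|L\Delta\|_1 .$$

*Proof.* Relabel $S_+$ as $1,\dots,n$ in decreasing order of utility. Set $w_{ii}=w_{i,i+1}$ for $i<n$ and $w_{nn}=0$, which changes neither side. By Lemma A.1(c), the symmetric matrix $w$ is now nonincreasing in each index.

Let $W=\|L\Delta\|_1$. For integers $0\le a\le\log_2n$, let $t_a$ be a median of $\Delta_1,\dots,\Delta_{2^a}$. With $s_i=\operatorname{sign}(\Delta_i-t_a)$,
$$\sum_{i,j}w_{ij}(\Delta_i-\Delta_j)(s_i-s_j)=2\sum_is_i(L\Delta)_i\le2W .$$
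Every term on the left is nonnegative. For each $i$, at least half of the indices $j\le2^a$ have $\Delta_j$ weakly on the other side of $t_a$. Therefore
$$\sum_i2^aw_{i,2^a}|\Delta_i-t_a|\le4W.\tag{7}$$
At least half of the indices $i\le2^b$ satisfy $|\Delta_i-t_a|\ge|t_b-t_a|$. Restricting (7) to them gives
$$2^{a+b}w_{2^b,2^a}|t_b-t_a|\le8W.\tag{8}$$

For $i\in[2^b,2^{b+1})$ and $j\in[2^a,2^{a+1})$, monotonicity gives
$$w_{ij}|\Delta_i-\Delta_j|\le w_{i,2^a}|\Delta_i-t_a|+w_{2^b,2^a}|t_a-t_b|+w_{j,2^b}|\Delta_j-t_b|.$$
By (7) and (8), these pairs contribute at most $16W$ in total. There are at most $(1+\log_2n)^2$ choices of $(a,b)$. ∎

### C.3 Learning a Family of Assortments from Its Own Members

Put $\delta=c_3/(\lambda K^{3/2}\sqrt N)$ for a small constant $c_3$.

**Lemma C.3.** *Suppose $\widetilde\theta\in\mathcal D$ is given and $\|\widetilde\theta-\theta\|_\infty\le\delta$. Let $\mathcal A\subseteq\mathcal S\setminus\{\varnothing\}$ be nonempty, and let $n\ge NK\iota$. There is a procedure that makes $n$ offers from $\mathcal A$ and returns $\widehat\theta$ such that, with probability at least $1-4N^2e^{-\iota}$,*
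$$\max_{S\in\mathcal A}\|p(S,\widehat\theta)-p(S,\theta)\|_1\le\eta(n):=C\lambda\sqrt{N\iota/n}.$$

*Proof.* **The design.** Keep only the coordinates of items that appear in $\mathcal A$. Let $\widetilde p_S$, $\widetilde w^S$ and $L_S$ be the probabilities, weights and Laplacian at $\widetilde\theta$. Put
$$D_S=\operatorname{diag}\Big(\widetilde p_S+\frac1{K+1}\Big),\qquad G_S=D_S^{-1/2}L_S .$$
Since $\operatorname{tr}D_S\le2$, Lemma C.2 and Cauchy–Schwarz give, for every $\Delta$,
$$\sum_{i,j}\widetilde w^S_{ij}|\Delta_i-\Delta_j|\le C\lambda\|G_S\Delta\|_2.\tag{9}$$

Choose a distribution $\mu$ on $\mathcal A$ that maximizes the determinant of $V=\sum_S\mu_SG_S^\top G_S$. The weights are positive, so $L_S\Delta=0$ forces $\Delta=0$ on $S$. Hence the maximal determinant is positive. Differentiating $\log\det V$ towards the point mass at $S$ gives
$$\operatorname{tr}(G_SV^{-1}G_S^\top)\le N\quad\text{for all }S\in\mathcal A.\tag{10}$$

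**The estimator.** Draw $S_1,\dots,S_n$ independently from $\mu$, and define
$$\Phi(\vartheta)=\sum_S\mu_SL_S^\top D_S^{-1}\big(p(S,\vartheta)-\widetilde p_S\big),\qquad\widehat\Phi=\frac1n\sum_tL_{S_t}^\top D_{S_t}^{-1}(\mathbf e_{J_t}-\widetilde p_{S_t}).$$
Then $\mathbb E\widehat\Phi=\Phi(\theta)$.

Write $\|u\|_V^2=u^\top Vu$. For distinct alternatives $i,j$, including $0$, define $d_{ij}$ by $d_{ij}^\top\Delta=\Delta_i-\Delta_j$, and put $\sigma_{ij}^2=d_{ij}^\top V^{-1}d_{ij}$. Let $\mathcal T$ consist of a $V$-orthonormal basis and the vectors $V^{-1}d_{ij}/\sigma_{ij}$ for $i<j$. It has at most $2N^2$ elements, each of $V$-norm one.

Let $\widehat\theta$ minimize $\max_{u\in\mathcal T}|u^\top(\Phi(\vartheta)-\widehat\Phi)|$ over $\{\vartheta\in\mathcal D:\|\vartheta-\widetilde\theta\|_\infty\le\delta\}$.

**The noise.** By Lemma A.1(a), $p_i(S,\theta)\le(D_S)_{ii}$ for small $c_3$. Fix $u\in\mathcal T$ and put $y=D_S^{-1}L_Su$. When $S$ is offered, the summand of $nu^\top\widehat\Phi$ is $y_J-\widetilde p_S^\top y$.

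Its conditional second moment is at most $4\|G_Su\|_2^2$, which averages to $4$ under $\mu$. By (10), its absolute value is at most $2\sqrt{(K+1)N}$. Since $n\ge NK\iota$, Bernstein's inequality gives, with the stated probability,
$$\max_{u\in\mathcal T}|u^\top(\widehat\Phi-\Phi(\theta))|\le\zeta:=C\sqrt{\iota/n}.$$
On this event, $|u^\top(\Phi(\widehat\theta)-\Phi(\theta))|\le2\zeta$ for all $u\in\mathcal T$.

**The nonlinear remainder.** Put $\Delta=\widehat\theta-\theta$, and write $p(S,\widehat\theta)-p(S,\theta)=L_S\Delta+z_S$. Lemma A.1(a,b) and (9) give
$$\|z_S\|_1\le CK\delta\sum_{i,j}\widetilde w_{ij}^S|\Delta_i-\Delta_j|\le CK\delta\lambda\|G_S\Delta\|_2 .$$
Also $\|D_S^{-1/2}z_S\|_2\le\sqrt{K+1}\,\|z_S\|_1$. By Cauchy–Schwarz, for $u\in\mathcal T$ and small $c_3$,
$$|u^\top V\Delta|\le2\zeta+CK^{3/2}\delta\lambda\|\Delta\|_V\le2\zeta+\frac{\|\Delta\|_V}{2\sqrt N}.$$
Applied to the basis vectors, this gives $\|\Delta\|_V\le4\zeta\sqrt N$. Applied to the other vectors, it then gives $|\Delta_i-\Delta_j|\le4\zeta\sigma_{ij}$.

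**From pairs to assortments.** Let $g\sim\mathcal N(0,V^{-1})$ and $g_0=0$, so that $\sigma_{ij}=\sqrt{\pi/2}\,\mathbb E|g_i-g_j|$. By Lemma A.1, (9) and (10), every $S\in\mathcal A$ satisfies
$$\|p(S,\widehat\theta)-p(S,\theta)\|_1\le C\zeta\,\mathbb E\sum_{i,j}\widetilde w^S_{ij}|g_i-g_j|\le C\zeta\lambda\,\mathbb E\|G_Sg\|_2\le C\zeta\lambda\sqrt N.\qquad∎$$

### C.4 Proof of Theorem 4.2

**Algorithm 3** Phased elimination, stopped after $T$ rounds

1. Offer each singleton $\lceil C\iota/\delta^2\rceil$ times. Choose $\widetilde\theta_i\in[-1,1]$ to best match its purchase frequency.
2. Set $\mathcal A_0=\mathcal S\setminus\{\varnothing\}$.
3. For $j=0,1,\dots$, run the procedure of Lemma C.3 on $\mathcal A_j$ with $n_j=2^j\lceil NK\iota\rceil$. Let $\mathcal A_{j+1}$ consist of the members whose estimated revenue is within $2\eta(n_j)$ of the best in $\mathcal A_j$.

By Hoeffding's inequality and Lemma A.1, the pilot has error at most $\delta$ except with probability $2Ne^{-\iota}$. There are at most $T$ phases. So the pilot and all phases succeed except with probability $1/T$, and failure contributes at most $1$ to the regret.

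On success, an optimal assortment is never eliminated, and every member of $\mathcal A_{j+1}$ loses at most $4\eta(n_j)$. The pilot and phase $0$ last at most $CN^2K^3\lambda^2\iota$ rounds. The later phases contribute at most
$$\sum_{j:\,n_j\le T}8n_j\eta(n_j)\le C\lambda\sqrt{NT\iota}.\qquad∎$$

## D Details of Section 5

### D.1 Proof of Theorem 5.1

We have $\mathbb P(U_i>U_j)=P(\theta_i-\theta_j)$, where $P$ is the distribution function of a difference of two noise variables. Its derivative is at most $\|f\|_\infty$ everywhere and at least $c$ on $[-1,1]$.

The plug-in estimator therefore gives the upper bound. Conversely, clip an estimate of $\mathbb P(U_i>U_0)$ to $P([-1,1])$ and apply $P^{-1}$. This estimates $\theta_i$ with at most $C$ times the error, so the lower bound transfers. ∎

### D.2 Proof of Theorem 5.2

**Upper bound.** Run step 1 of Algorithm 3, which takes at most $B/4$ rounds. Apply Lemma C.3 to all nonempty assortments with $n=\lfloor B/4\rfloor$. Then follow a policy with regret at most $B/2$. The plug-in revenue estimates have expected error at most $\eta(n)+1/T$.

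**Lower bound.** Let $d=\lfloor(N-1)/2\rfloor\ge N/4$ and $\varepsilon=c_1h(K)^{-1}\sqrt{N/B}$. The catalog has three parts:

- Item 1 has revenue $1$ and mean $0$.
- Another $d$ items have revenue $1/12$ and means $\varepsilon\sigma_i$, with $\sigma$ uniform on $\{0,1\}^d$.
- The remaining items, at least $d$ of them, have revenue $0$ and mean $0$.

The assortment $\{1\}$ earns $1/2$. Any assortment containing another item earns at most $1/3+1/12$. As in (3), Lemma B.1 gives
$$\sum_i\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le Ch(K)^2\varepsilon^2B=Cc_1^2N.$$
For small $c_1$, Pinsker's inequality bounds the average total variation between neighbors by $1/2$. Every decoder then makes at least $d/4$ errors in expectation. It makes at least $d/8$ errors with probability at least $1/8$.

Let $\widehat\sigma$ index the instance whose revenue function is closest to $\widehat R$ in sup norm. When it makes at least $d/8$ errors, at least $d/16$ of them have the same direction. Choose $k=\lceil K/100\rceil$ of these items and add $k-1$ zero-revenue items. The resulting set $S$ is feasible.

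By Lemma A.1(a), its revenues under $\sigma$ and $\widehat\sigma$ differ by $\varepsilon/12$ times the total weight between the $k$ chosen items and the rest of $S_+$, averaged along the segment. This weight is at least $c\,h(k)$, by Lemma A.2 if $k\ge2$ and by Lemma A.1(b) if $k=1$.

Since $h(k)\ge h(K)/100$, the two revenue functions differ by at least $c\sqrt{N/B}$. By the choice of $\widehat\sigma$, the error of $\widehat R$ is at least half of this difference. Taking expectations completes the proof. ∎
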